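\documentclass[aip,pof,onecolumn,notitlepage,amsmath,amssymb,reprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Bounds on the size of stabilising feedback controllers for linearised long-wave models of falling liquid films}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A falling liquid film can be kept flat by injecting and removing fluid through slots in the wall, in response to point observations of its height. We ask how small such a control system can be, for long-wave models linearised about an unstable uniform film on a periodic domain of length $L$. For the Benney equation the answer changes when $\Gamma=CR^2(6R+5\cot\theta)$ passes through $45/8$, where $R$ and $C$ are the Reynolds and capillary numbers and $\theta$ is the inclination. Below this value, two point actuators and two observers, joined by a constant gain matrix, stabilise every sufficiently long film; the gains and spacing depend on $L$. Above it, apart from one exceptional Reynolds number, every stabilising linear time-invariant controller with $M$ point actuators, $P$ point observers and $r$ internal states satisfies $L\le c^{M+P}(r+1)$, whatever its gains and positions. The same bound holds for the weighted-residual model when $\Gamma>6125/648$, apart from finitely many Reynolds numbers. The dependence on $r$ is sharp for the Benney equation: with one actuator and one observer, the least number of states grows linearly with $L$ at every unstable Reynolds number.
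\end{abstract}

\maketitle

\section{Introduction}

A liquid film on a plane inclined at an angle $\theta$ develops long waves once its Reynolds number $R$ exceeds $R_0=\frac54\cot\theta$. On a periodic domain of length $L$, the number of growing modes is proportional to $L$. The waves are unwanted in coating flows, and it is natural to ask whether the equipment needed to suppress them must also grow with $L$.

Thompson, Tseluiko and Papageorgiou \cite{TTP} incorporated blowing and suction through the wall into the Benney \cite{Benney} and weighted-residual \cite{RQM} models. Thompson, Gomes, Pavliotis and Papageorgiou \cite{TGPP} used these models to design feedback controls with $M$ localised actuators and $P$ localised observers of the interface height. They showed numerically that the flat film can be stabilised by a static scheme, which links each of a row of equally spaced actuators to a displaced observer, and by a dynamic scheme, which carries at least one internal state for each unstable mode. They also pointed out that a stabilising static gain need not exist.

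Subsequent work has carried these methods to simulations of the Navier--Stokes equations in two \cite{CGP,HCG1} and three \cite{HGC} dimensions. Holroyd, Cimpeanu and Gomes found evidence that, with full observations, one actuator per unstable mode is sufficient but not necessary \cite{HCG1}. With restricted observations, their numerical search for a static gain often failed at larger $R$ \cite{HCG2}. Such computations cannot distinguish the failure of a design from the non-existence of a controller.

Rigorous sufficient conditions are known for the Kuramoto--Sivashinsky equation. The static schemes of Christofides and Armaou \cite{CA} and of Lunasin and Titi \cite{LT} use a number of measurements that grows with the number of unstable modes, while Katz and Fridman \cite{KF} use a point measurement and an observer of sufficiently high order. In finite dimensions, Rosenthal and Wang \cite{RW} give an order that suffices for a generic plant. Zeros in the right half plane are known to limit performance \cite{FL}, and can force compensators that are themselves stable to have high order \cite{SS}. We are not aware of a lower bound, growing with $L$, that applies to all linear point-actuated controllers of a film model.

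In this paper we prove such a bound, and find where it ceases to hold for the Benney equation. All results concern linear stability on a periodic domain, with Dirac actuators and observers, a linear time-invariant controller with $r$ states, and $R>R_0$. The deciding parameter is
\begin{equation}
 \Gamma=CR^2(6R+5\cot\theta),
\end{equation}
where $C$ is the capillary number. The models are set out in Sec.~\ref{sec:eq}. In Sec.~\ref{sec:two} we show that, for the Benney equation with $\Gamma<45/8$, a static scheme with $M=P=2$ stabilises every sufficiently long film. In Sec.~\ref{sec:lower} we prove the main result: if $\Gamma>45/8$ then, except at one Reynolds number, stability requires $L\le c^{M+P}(r+1)$. The same holds for the weighted-residual model if $\Gamma>6125/648$, with finitely many exceptions. In these regimes, for fixed $M$ and $P$, no redesign can improve on one state per unstable mode by more than a constant factor. In Sec.~\ref{sec:one} we show that the least order for the Benney equation with $M=P=1$ grows linearly with $L$ for every $R>R_0$. Thus the bound is sharp in $r$, and the two-slot scheme cannot be reduced to one slot and one observer. We conclude in Sec.~\ref{sec:conc}, and prove an inequality for exponential sums in the Appendix.

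\section{Governing equations}
\label{sec:eq}

We use the scalings of Ref.~\onlinecite{TGPP}, and assume throughout that $0<\theta\le\pi/2$, $C>0$, $R>R_0$ and $L\ge1$. The letter $c$ denotes a constant, larger than one, which depends only on $R$, $\theta$ and $C$, and may change between occurrences. Let $\eta$ and $q$ be the $L$-periodic perturbations to the height and flux, and $F$ the injection velocity. Conservation of mass gives $\eta_t+q_x=F$. In each model, a mode proportional to $e^{\nu x+\lambda t}$ obeys
\begin{equation}\label{DB}
 D(\nu,\lambda)\,\eta=B(\nu,\lambda)\,F,
\end{equation}
with polynomials $D$ and $B$ given below.

\subsection{Benney system}

The linearised flux is $q=2\eta+a\eta_x+b\eta_{xxx}-\kappa F$, where
\begin{equation}
 a=\frac{8(R-R_0)}{15}>0,\qquad b=\frac1{3C},\qquad \kappa=\frac{2R}{3}.
\end{equation}
Hence
\begin{equation}
 D=\lambda-\sigma(\nu),\qquad \sigma(\nu)=-2\nu-a\nu^2-b\nu^4,\qquad B=1+\kappa\nu.
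\end{equation}
The term $\kappa F$ is the inertial effect of the cross flow. Setting $\kappa=0$ gives the \emph{simplified} Benney equation, which is also used in Ref.~\onlinecite{TGPP}.

\subsection{Weighted-residual system}

With $\tilde a=8R/35-\frac23\cot\theta$, the flux satisfies
\begin{equation}
 \frac{2R}5q_t+q+\frac{68R}{105}q_x=2\eta+\tilde a\eta_x+b\eta_{xxx}+\frac{2R}{15}F,
\end{equation}
and eliminating it gives
\begin{equation}
 D=\frac{2R}5\lambda^2+\Big(1+\frac{68R}{105}\nu\Big)\lambda+2\nu+\tilde a\nu^2+b\nu^4,\qquad
 B=1+\frac{2R}5\lambda+\frac{18R}{35}\nu.
\end{equation}
The elimination is reversible when $\Re\lambda\ge0$: we recover $q$ from mass conservation if $\nu\ne0$, and from the flux equation if $\nu=0$.

\subsection{Admissible controls}

A \emph{scheme of order $r$} consists of $M\ge1$ actuator positions $x_m$ and $P\ge1$ observer positions $\hat x_p$ in $[0,L)$, together with real constant matrices $A_1,A_2,A_3,K$. The control is
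\begin{equation}\label{scheme}
 F=\sum_{m=1}^M u_m\,\delta(x-x_m),\qquad y_p=\eta(\hat x_p,t),\qquad
 \dot z=A_1z+A_2y,\qquad u=A_3z+Ky,
\end{equation}
with $z\in\mathbb R^r$. The scheme is \emph{static} if $r=0$. It is \emph{equally spaced} if $x_m=mL/M$ and $\hat x_p=pL/P-\xi$ modulo $L$ for some shift $\xi$, which is the layout of Ref.~\onlinecite{TGPP}. It is \emph{stabilising} if the coupled system has no eigenvalue with $\Re\lambda\ge0$. We place no bound on the matrices and ask for no minimum decay rate.

\subsection{The characteristic function}

Let $\nu_1,\dots,\nu_4$ be the roots of $D(\cdot,\lambda)$; their sum is zero. We write
\begin{equation}
 e_j=e^{\nu_jL},\qquad \rho_j=\frac{B(\nu_j,\lambda)}{D_\nu(\nu_j,\lambda)},\qquad \Delta_0=\prod_{j=1}^4(1-e_j),
\end{equation}
and $e_S=\prod_{j\in S}e_j$ for $S\subset\{1,2,3,4\}$. Since $B/D=\sum_j\rho_j/(\nu-\nu_j)$, the response to a unit actuator at the origin is
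\begin{equation}\label{G}
 G(x)=\frac1L\sum_{k\in(2\pi/L)\mathbb Z}\frac{B(\ii k,\lambda)}{D(\ii k,\lambda)}e^{\ii kx}
 =\sum_{j=1}^4\rho_je^{\nu_jx}\Big(\mathbf 1_{x\ge0}+\frac{e_j}{1-e_j}\Big),\qquad |x|<L,
\end{equation}
for $\lambda$ outside a discrete set. It is continuous in $x$ because $\sum_j\rho_j=0$. Let $\mathbf G$ be the $P\times M$ matrix with entries $G(\hat x_p-x_m)$.

\begin{lemma}\label{lem:char}
The function
\begin{equation}\label{Delta}
 \Delta(\lambda)=\Delta_0\det\begin{pmatrix}\lambda I-A_1&-A_2\mathbf G\\-A_3&I-K\mathbf G\end{pmatrix}
\end{equation}
is entire. Its zeros in $\Re\lambda\ge0$ are exactly the eigenvalues of the controlled system in that half plane.
\end{lemma}

\begin{proof}
Fix $\lambda_*$, and let $\mathcal K$ be the finite set of admissible wavenumbers with $D(\ii k,\lambda_*)=0$. For $\lambda$ near $\lambda_*$, \eqref{DB} expresses the Fourier coefficients $\eta_k$ with $k\notin\mathcal K$ in terms of $u$, and their series converges absolutely. The eigenvalue problem becomes a square linear system, holomorphic in $\lambda$, for $(\eta_k)_{k\in\mathcal K}$, $z$ and $u$. A nonzero solution has $(\eta,z)\ne0$, since $\eta$ and $z$ determine $u$. By taking a Schur complement, the determinant of this system is $\prod_{\mathcal K}D(\ii k,\lambda)$ times the determinant in \eqref{Delta}. Finally,
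\[
 \frac{\Delta_0}{\prod_{\mathcal K}D(\ii k,\lambda)}=b^{-|\mathcal K|}\prod_{j=1}^4\frac{1-e^{\nu_jL}}{\prod_{\mathcal K}(\nu_j-\ii k)}
\]
is a symmetric entire function of the roots. It is therefore holomorphic in $\lambda$, and it is nonzero at $\lambda_*$.
\end{proof}

\section{Static control with two slots}
\label{sec:two}

A convective instability grows on a periodic domain because waves return to the point at which they started; separated boundary conditions can remove it, as analysed by Sandstede and Scheel \cite{SanS}. We use a close pair of slots to imitate the conditions $\eta=\eta_x=0$, and so cut the loop. The use of two nearby points is suggested by the theory of determining nodes; see the discussion in Ref.~\onlinecite{LT}.

\begin{theorem}\label{thm:two}
Let $R>R_0$. Consider the Benney equation with $\Gamma<45/8$, or the simplified Benney equation with $a^3\le3b/2$. For every sufficiently large $L$ there are $\gamma,\epsilon>0$ such that the static scheme
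\begin{equation}\label{twoslot}
 F=\frac\gamma\epsilon\Big\{\eta(0,t)\,\delta(x+\epsilon)+\big[\eta(\epsilon,t)-2\eta(0,t)\big]\,\delta(x)\Big\}
\end{equation}
is stabilising.
\end{theorem}

\subsection{Location of the spatial roots}

For $\kappa=2R/3$, the polynomials $B$ and $D$ have exactly one common zero,
\begin{equation}\label{lambda0}
 \nu_0=-\frac1\kappa,\qquad
 \lambda_0=\sigma(\nu_0)=\frac{2\kappa^3-a\kappa^2-b}{\kappa^4}=\frac{8}{135\,C\kappa^4}\Big(\Gamma-\frac{45}8\Big).
\end{equation}
If $\Gamma<45/8$ then $\lambda_0<0$. Also $CR^3<15/16$ and $a\le8R/15$, so that $a^3<b/2$. Thus $a^3\le3b/2$ in both cases of the theorem.

Put $\nu_*=\frac14\sqrt{a/b}$. Maximising a quadratic in $k^2$ gives
\[
 \max_{k\in\mathbb R}\Re\sigma(\nu_*+\ii k)=\frac{a^2}{4b}+2a\nu_*^2+8b\nu_*^4-2\nu_*
 =2\nu_*\Big(\frac{13}{16}\sqrt{\frac{a^3}b}-1\Big)<0.
\]
Hence, for some $\delta_0>0$, no root has real part $\nu_*$ when $\Re\lambda\ge-\delta_0$. For large $\lambda$ the roots are
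\begin{equation}\label{large}
 \nu_{1,2}\sim(-1\pm\ii)\mu,\qquad \nu_{3,4}\sim(1\pm\ii)\mu,\qquad \mu=(\lambda/4b)^{1/4},
\end{equation}
and $|\arg\mu|\le\pi/8$ if $\Re\lambda\ge0$. By continuity, we can label the roots throughout $\Re\lambda\ge-\delta_0$ so that
\begin{equation}\label{gap}
 \Re\nu_{1,2}\le\nu_*-(1+|\mu|)/c,\qquad \Re\nu_{3,4}\ge\nu_*+(1+|\mu|)/c.
\end{equation}

\subsection{Proof of Theorem \ref{thm:two}}

The scheme drives $\delta(x)$ with $\gamma[\eta(\epsilon)-\eta(0)]/\epsilon$, and the dipole $[\delta(x+\epsilon)-\delta(x)]/\epsilon$ with $\gamma\eta(0)$. If $g_n$ is the $n$th forward difference quotient of $G$ at $0$, with step $\epsilon<L/2$, then
\begin{equation}\label{Deps}
 \Delta=\Delta_0\big[1-2\gamma g_1+\gamma^2(g_1^2-g_0g_2)\big].
\end{equation}
As $\epsilon\to0$, $g_n$ tends to $G_n=\sum_j\rho_j\nu_j^n/(1-e_j)$, and $\Delta$ tends to
\[
 \Delta_*=\Delta_0-2\gamma\Delta_0G_1+\gamma^2Z,\qquad Z=\Delta_0(G_1^2-G_0G_2).
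\]
The convergence is locally uniform off a discrete set, and hence everywhere by the maximum principle. In particular, the coefficients $\Delta_0G_1$ and $Z$ are entire. We now choose $L$, $\gamma$ and $\epsilon$ in turn.

\emph{Choice of $L$.} Write $B_j=1+\kappa\nu_j$. Using $D_\nu(\nu_j)=b\prod_{i\ne j}(\nu_j-\nu_i)$, we find
\begin{equation}\label{Z}
 Z=\sum_{i<j}\frac{B_iB_j(1-e_k)(1-e_l)}{b^2(\nu_i-\nu_k)(\nu_i-\nu_l)(\nu_j-\nu_k)(\nu_j-\nu_l)},
\end{equation}
where $\{k,l\}$ is the complement of $\{i,j\}$. Let $Z_0$ be the term with $\{i,j\}=\{1,2\}$. It is symmetric in each pair of roots, so by \eqref{gap} it is holomorphic in $\Re\lambda>-\delta_0$. After reducing $\delta_0$ it has no zeros there, because either $\kappa=0$ or $\lambda_0<0$.

The ratio of any other term to $Z_0$ is the product of one or two factors $(1-e_i)/(1-e_k)$, with $i\le2<k$, and an algebraic factor independent of $L$. By \eqref{large}, the algebraic factor is bounded outside small discs about the finitely many $\lambda$ at which roots coincide. By \eqref{gap}, outside these discs,
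\begin{equation}\label{ZZ0}
 |Z/Z_0-1|\le c\,e^{-(1+|\mu|)L/c}.
\end{equation}
The maximum principle extends the estimate to the whole of $\Re\lambda\ge0$. Fix any $L$ so large that $Z$ has no zeros in this half plane.

\emph{Choice of $\gamma$.} Let $\lambda\to\infty$ in $\Re\lambda\ge0$. Then $e_1$, $e_2$, $1/e_3$ and $1/e_4$ are exponentially small in $|\mu|$. If $\kappa>0$, \eqref{large} and \eqref{ZZ0} give
\[
 G_1\sim-\frac{\kappa}{4b\mu},\qquad G_1^2-G_0G_2\sim\frac{\kappa^2}{16b^2\mu^2}.
\]
With $w=\gamma\kappa/(4b\mu)$ we obtain
\[
 \Delta_*/\Delta_0=1+2w(1+o(1))+w^2(1+o(1)),
\]
where the $o(1)$ terms do not depend on $\gamma$. All three terms have positive real part.

If $\kappa=0$, then $G_1=o(\mu^{-2})$ and $G_1^2-G_0G_2\sim1/(32b^2\mu^4)$. With $w=\gamma/(\sqrt{32}\,b\mu^2)$ we obtain
\[
 \Delta_*/\Delta_0=1+w^2+o(1)(1+|w|^2),
\]
and $|1+w^2|\ge(1+|w|^2)/\sqrt2$ because $\Re w^2\ge0$.

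In both cases, any zeros of $\Delta_*$ in $\Re\lambda\ge0$ lie in a compact set independent of $\gamma>0$. On that set $\gamma^{-2}\Delta_*\to Z$ as $\gamma\to\infty$. We can therefore fix $\gamma$ so that there are no such zeros.

\emph{Choice of $\epsilon$.} For large $\lambda$, \eqref{G} gives $|\partial_x^nG|\le c|\mu|^{n-2}$ on $0<x<L$, for $n=0,1,2$. The same bound holds for $g_n$. The bracket in \eqref{Deps} thus tends to $1$ as $\lambda\to\infty$, uniformly in $\epsilon$. On the remaining compact set $\Delta\to\Delta_*$, so for small $\epsilon$ the scheme is stabilising. \qed

\subsection{An exceptional Reynolds number}

The root $\nu_0$ in \eqref{lambda0} is double for exactly one $R>0$, since
\begin{equation}\label{exc}
 D_\nu(\nu_0,\lambda_0)=\frac{16}{135\,C\kappa^3}\Big(CR^2(R+5\cot\theta)-\frac{45}4\Big).
\end{equation}
At this Reynolds number $\Gamma>45/8$. The following construction shows that it has to be excluded from the lower bound in the next section.

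\begin{proposition}\label{prop:exc}
Suppose that $R>R_0$, $CR^2(R+5\cot\theta)=45/4$ and $a^3\le3b/2$. For every sufficiently large $L$, the Benney equation has a stabilising static scheme with $M=1$ and $P=3$.
\end{proposition}

\begin{proof}
By \eqref{exc}, $\varphi(\nu)=-D_\nu/(3B)$ is a real quadratic polynomial. Let $\nabla_\epsilon$ be the backward difference quotient, with $\epsilon\le L/4$, and take $F=(\varphi(\nabla_\epsilon)\eta)(0,t)\,\delta(x)$. Then
\begin{equation}\label{excD}
 \frac\Delta{\Delta_0}=1-\sum_j\rho_j\varphi(\nu_j^\epsilon)\frac{e_j}{1-e_j},\qquad \nu_j^\epsilon=\frac{1-e^{-\epsilon\nu_j}}\epsilon.
\end{equation}
Since $\rho_j\varphi(\nu_j)=-1/3$, as $\epsilon\to0$ the function $\Delta$ converges locally uniformly to $\sum_S(-1)^{|S|}(1-|S|/3)e_S$. The terms with $|S|=3$ vanish, and $e_1e_2e_3e_4=1$. By \eqref{gap} the limit is $\frac13e_3e_4(1+O(e^{-L/c}))$, and has no zeros in $\Re\lambda\ge0$ for large $L$.

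It remains to treat large $\lambda$ uniformly in $\epsilon$. For $j=3,4$ we have $|\nu_j^\epsilon|\le|\nu_j|$, so these terms of \eqref{excD} each have modulus at most $1/3+o(1)$. For $j=1,2$ we have $|\nu_j^\epsilon|\le|\nu_j|e^{\epsilon|\Re\nu_j|}$, so these terms are $O(e^{-L|\Re\nu_j|/2})$. Hence $|\Delta/\Delta_0|\ge1/4$ for large $\lambda$.
\end{proof}

\section{A lower bound for arbitrary schemes}
\label{sec:lower}

The common zero \eqref{lambda0} has a simple meaning. For a localised disturbance on an unbounded wall, integration by parts in the Benney equation gives
\[
 \frac{d}{dt}\int e^{x/\kappa}\eta\,dx=\lambda_0\int e^{x/\kappa}\eta\,dx,
\]
whatever fluid is injected. When $\lambda_0>0$, this moment grows and the slots cannot act on it. The weight is not periodic, however, and we shall see in Sec.~\ref{sec:one} that the periodic Benney problem remains stabilisable. The effect of the zero is to force the controller to be large.

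\begin{theorem}\label{thm:lower}
Let $R>R_0$, and consider either
\begin{itemize}
\item[(i)] the Benney equation, with $\Gamma>45/8$ and $CR^2(R+5\cot\theta)\ne45/4$, or
\item[(ii)] the weighted-residual system, with $\Gamma>6125/648$ and $R$ outside a finite set that depends only on $\theta$ and $C$.
\end{itemize}
There is $c=c(R,\theta,C)$ such that every stabilising scheme satisfies
\begin{equation}\label{main}
 L\le c^{M+P}(r+1).
\end{equation}
Every equally spaced stabilising scheme satisfies $L\le(M+P)^c(r+1)$.
\end{theorem}

The proof writes $\Delta$ as a sum of exponentials. If the scheme is stabilising and $L$ is too large, one group of terms determines the size of $\Delta$ on a fixed region of the right half plane. At the common zero, the coefficients of this group are tied to those of another group, which differs from it by a nonzero power of $e^{\nu_1L}$. Since $\Re\nu_1$ changes sign in the region, the second group is somewhere much larger than the first, which is a contradiction.

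\subsection{The common zero and the amplified waves}

\begin{lemma}\label{lem:zero}
Under the hypotheses of Theorem \ref{thm:lower}, $B$ and $D$ have a common zero with $\nu_0<0<\lambda_0$, and the roots of $D(\cdot,\lambda_0)$ are simple. There is a path from $\lambda_0$ in $\Re\lambda>0$, on which the roots stay simple, that continues $\nu_0$ to a root with positive real part.
\end{lemma}

\begin{proof}
For the Benney equation we use \eqref{lambda0}. The polynomial $D(\cdot,\lambda_0)$ has positive second derivative on the real line, and its root $\nu_0$ is simple by \eqref{exc}. It therefore has two simple real roots and a non-real conjugate pair.

For the weighted-residual system, $B=0$ means $\lambda=-5/(2R)-9\nu/7$. On this line $D=\nu\Psi(\nu)$, where
\[
 \Psi(\nu)=\frac53+\Big(\frac{2R}{35}-\frac23\cot\theta\Big)\nu+b\nu^3.
\]
By Descartes' rule, $\Psi$ has exactly one negative root $\nu_0$, and it is simple. The corresponding $\lambda_0$ is positive exactly when $\nu_0<-35/(18R)$, that is, when
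\[
 \Psi\Big(-\frac{35}{18R}\Big)=\frac7{27CR^3}\Big(\Gamma-\frac{6125}{648}\Big)>0.
\]
The discriminant of $D(\cdot,\lambda_0)$ is an algebraic, real-analytic function of $R>0$. As $R\to\infty$ we have $R\nu_0\to-175/6$ and $R\lambda_0\to35$, so that
\[
 R\,D(s/R,\lambda_0)\to\frac8{35}\Big(s+\frac{175}6\Big)\Big(s+\frac{315}4\Big),\qquad
 R^{-2}D(s\sqrt R,\lambda_0)\to\frac8{35}s^2+bs^4.
\]
The four roots are thus distinct for large $R$, and the discriminant has finitely many zeros. These form the exceptional set in (ii).

To construct the path, note that in both models
\[
 D(-s,vs)/s=v-2+A(v)s+bs^3.
\]
Here $A=a$ for the Benney equation, and $A=R(\frac25v^2-\frac{68}{105}v+\frac8{35})-\frac23\cot\theta$ for the weighted-residual system. In each case $A(v)\ge A(2)=a>0$ for $v\ge2$, so $v_0=\lambda_0/|\nu_0|$ lies in $(0,2)$. For $v<2$ the cubic has exactly one positive root $s(v)$. This root is simple, hence analytic in $v$, and tends to $0$ as $v\uparrow2$. The arc $(\nu,\lambda)=(-s,vs)$ therefore joins $(\nu_0,\lambda_0)$ to the origin through $\lambda>0$.

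Near the origin the curve $D=0$ is the graph
\begin{equation}\label{origin}
 \nu=-\frac\lambda2-\frac{a\lambda^2}8+O(\lambda^3).
\end{equation}
This gives $\Re\nu>0$ for small imaginary $\lambda\ne0$, and so at nearby points with $\Re\lambda>0$. Small complex detours, in $v$ and then in $\lambda$, avoid the finitely many values of $\lambda$ with multiple roots.
\end{proof}

\subsection{Expansion of the characteristic function}

We write $\tau\cdot\nu=\sum_j\tau_j\nu_j$ for $\tau\in\mathbb R^4$, and $\mathbf l=(L,0,0,0)$.

\begin{lemma}\label{lem:exp}
There is a set $T\subset[-(M+1)L,(M+1)L]^4$, of size $16\le N\le16\cdot5^{M+P}$, such that
\begin{equation}\label{expansion}
 \Delta=\sum_{\tau\in T}Q_\tau e^{\tau\cdot\nu},
\end{equation}
where each $Q_\tau$ is a polynomial of degree at most $r$ in $\lambda$ and total degree at most $M$ in the $\rho_j$. For equally spaced schemes, $N\le(M+P)^c$. There is a subset $T^\circ\subset T\cap\{\tau_1=0\}$, with $T^\circ+\mathbf l\subset T$, such that whenever $\rho_1=0$,
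\begin{equation}\label{pair}
 Q_{\tau+\mathbf l}=-Q_\tau\quad\text{for }\tau\in T^\circ,\qquad
 Q_\tau=0\quad\text{for }\tau\notin T^\circ\cup(T^\circ+\mathbf l).
\end{equation}
\end{lemma}

\begin{proof}
By the expansion of the determinant of a sum and the Cauchy--Binet formula, the determinant in \eqref{Delta} is a linear combination of the minors of $\mathbf G$, including the empty minor. The coefficients are polynomials in $\lambda$ of degree at most $r$.

Equation \eqref{G} writes $\mathbf G$ as $\sum_j\rho_j\mathbf G_j$. Each minor of $\mathbf G$ is then a signed sum of products
\[
 \prod_{j=1}^4\rho_j^{|I_j|}\det(\mathbf G_j)_{I_j,J_j},
\]
where the $I_j$ are disjoint sets of observers, the $J_j$ are disjoint sets of actuators, and $|I_j|=|J_j|$. After removing factors $e^{\nu_j\hat x_p}$ from its rows and $e^{-\nu_jx_m}$ from its columns, $\mathbf G_j$ is a constant matrix plus $e_j/(1-e_j)$ times a constant matrix of rank one. Hence
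\[
 (1-e_j)\det(\mathbf G_j)_{I_j,J_j}\in\operatorname{span}\{e^{t_j\nu_j},\,e^{(t_j+L)\nu_j}\},\qquad
 t_j=\sum_{p\in I_j}\hat x_p-\sum_{m\in J_j}x_m.
\]
Let $T$ consist of all vectors with $\tau_j\in\{t_j,t_j+L\}$, over the at most $5^{M+P}$ choices of the sets. Collecting terms gives \eqref{expansion}.

For an equally spaced scheme, $t_j\in-|I_j|\xi+(L/MP)\mathbb Z$ and $|t_j|\le ML$, so each $\tau_j$ takes at most $2(M+1)(2M^2P+1)$ values. When $\rho_1=0$, only the products with $I_1=J_1=\emptyset$ survive, and their $j=1$ factor is exactly $1-e_1$. This gives \eqref{pair}, with $T^\circ$ the set of vectors that arise from $I_1=\emptyset$ and $\tau_1=0$.
\end{proof}

\subsection{Sums of exponentials without zeros}

Let $X$ be the compact connected Riemann surface of the splitting field of $D$ over $\mathbb C(\lambda)$, on which the four roots are single valued. Let $X_0$ be the part of $X$ where $\lambda$ is finite and the roots are distinct. On $X_0$ the function $\lambda$ is a local coordinate, and a prime denotes $d/d\lambda$.

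We write $\mathcal A_d$ for the polynomials of degree at most $d$ in $\lambda$, the $\nu_j$ and the $1/D_\nu(\nu_j,\lambda)$, and $\mathcal V$ for the real span of the $\nu_j$. Fix a simply connected domain $\Omega$ with compact closure in $X_0$, and a conformal map $\zeta$ of $\Omega$ onto the unit disc. For $g\in\mathcal V$, define the seminorm $\|g\|=\sup_\Omega|g'|$.

The next lemma bounds a well separated part of a sum by the minimum of the whole sum, however large the individual coefficients may be. It is proved in the Appendix.

\begin{lemma}\label{lem:key}
Fix $0<\varrho<1$. There are constants $c_0$ and $c$, depending only on $D$, $\Omega$, $\zeta$ and $\varrho$, with the following property. Let $N,Y\ge2$ and $d\ge1$, and suppose that
\[
 E=\sum_{j=1}^NQ_je^{g_j},\qquad Q_j\in\mathcal A_d,\quad g_j\in\mathcal V,\quad\|g_j\|\le Y,
\]
has no zeros in $\Omega$. Let $S$ be a set of indices such that $\|g_j\|\le W$ for $j\in S$, and $\|g_j-g_k\|\ge N^{c_0}d$ for $j\in S$, $k\notin S$. Then the partial sum $E_S=\sum_{j\in S}Q_je^{g_j}$ satisfies
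\begin{equation}\label{key}
 \max_{|\zeta|\le\varrho}|E_S|\le\exp\big(cW+N^c(d+\log Y)\big)\min_{|\zeta|\le\varrho}|E|.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}

Lift the path of Lemma \ref{lem:zero} to $X_0$, and call the continued root $\nu_1$. The endpoints $\omega_0$ and $\omega_+$ satisfy
\[
 \rho_1(\omega_0)=0,\qquad \Re\nu_1(\omega_0)<0<\Re\nu_1(\omega_+).
\]
Take $\Omega$ to be a thin neighbourhood of a simple arc that joins them in $X_0\cap\{\Re\lambda>0\}$, and choose $\varrho$ so that both lie in $|\zeta|<\varrho$. These choices do not depend on $L$ or on the scheme.

For a stabilising scheme, \eqref{expansion} has no zeros in $\Omega$, and its coefficients lie in $\mathcal A_d$ with $d=r+2M$. By Lemma \ref{lem:exp}, both parts of the theorem follow from
\begin{equation}\label{goal}
 L\le N^cd.
\end{equation}
Put $H=N^{c_0}d$. Since $\|\nu_1\|>0$, we may assume that $\|L\nu_1\|>NH$, for otherwise \eqref{goal} already holds.

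\emph{Grouping the exponents.} The set $\{\tau\cdot\nu+kL\nu_1:\tau\in T,\ k\in\mathbb Z\}\subset\mathcal V$ consists of at most $N$ orbits under translation by $L\nu_1$. Join two of its elements when their distance is less than $H$. No connected component contains two members of one orbit. Otherwise a shortest chain between two such members, taken over all orbits, would have at most $N$ links, and would give $\|L\nu_1\|<NH$. Each component therefore has at most $N$ elements and diameter less than $NH$, and its translates are distinct components.

The components divide \eqref{expansion} into at most $N$ partial sums. Choose a component $\mathcal C$ whose partial sum has modulus at least $|\Delta(\omega_0)|/N$ at $\omega_0$, and fix $g\in\mathcal C$. Define
\[
 S_k=\{\tau\in T:\tau\cdot\nu\in\mathcal C+kL\nu_1\},\qquad
 E_k=\sum_{\tau\in S_k}Q_\tau e^{\tau\cdot\nu-g-kL\nu_1},\qquad
 \Phi=\log|\Delta e^{-g}|.
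\]
The function $\Phi$ is harmonic in $\Omega$, and $|E_0(\omega_0)|\ge N^{-1}e^{\Phi(\omega_0)}$.

\emph{Using the common zero.} For $\tau\in T^\circ$, we have $\tau\in S_k$ if and only if $\tau+\mathbf l\in S_{k+1}$. By \eqref{pair}, the contributions of these two vectors to $E_k(\omega_0)$ and $E_{k+1}(\omega_0)$ cancel. Hence
\[
 \sum_{k\in\mathbb Z}E_k(\omega_0)=0.
\]
At most $N$ terms are nonzero, so there is $k\ne0$ with $|E_k(\omega_0)|\ge N^{-2}e^{\Phi(\omega_0)}$.

\emph{Comparing the two groups.} Apply Lemma \ref{lem:key} to $\Delta e^{-g}$ with the set $S_0$, and to $\Delta e^{-g-kL\nu_1}$ with the set $S_k$. In both cases we can take $W=NH$ and $Y=c(M+1)L+NH$. With $\Lambda=N^c(d+\log L)$, we obtain
\begin{equation}\label{two}
 \Phi\ge\Phi(\omega_0)-\Lambda,\qquad \Phi-kL\,\Re\nu_1\ge\Phi(\omega_0)-\Lambda\qquad\text{on }|\zeta|\le\varrho.
\end{equation}
The first inequality and Harnack's inequality give $\Phi(\omega_+)\le\Phi(\omega_0)+c\Lambda$. The second then gives $kL\,\Re\nu_1\le c\Lambda$ at both $\omega_0$ and $\omega_+$. Using $\omega_0$ if $k<0$ and $\omega_+$ if $k>0$, we conclude that $L\le N^c(d+\log L)$. Since $\log L\le2\sqrt L$, this implies \eqref{goal} with a larger $c$. \qed

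\section{Dynamic control with one slot}
\label{sec:one}

We now return to the Benney equations, and determine the order needed by a single actuator and a single observer.

\begin{theorem}\label{thm:one}
For the Benney equation or the simplified Benney equation, with any $R>R_0$, the least order $r$ of a stabilising scheme with $M=P=1$ satisfies $L/c\le r+1\le cL$.
\end{theorem}

Let $x$ be the displacement of the observer from the actuator. Equation \eqref{Delta} becomes
\begin{equation}\label{siso}
 \Delta=\Delta_0\,\big(U-VG(x)\big),
\end{equation}
where $U(\lambda)=\det(\lambda I-A_1)$ and $V$ is a polynomial of degree at most $r$. Conversely, the companion form realises every real pair with $\deg V\le\deg U=r$, up to a constant factor.

\subsection{Construction of a controller}

We follow the standard plan of treating finitely many modes exactly and approximating the stable remainder by a rational function \cite{CG}. The additional step is to give the controller a zero of high order at infinity, which keeps the degree of the approximation linear in $L$.

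Take $x=0$ and write $\sigma_k=\sigma(\ii k)$, so that
\[
 G=\frac1L\sum_k\frac{1+\ii\kappa k}{\lambda-\sigma_k}.
\]
Fix $k_1>0$ with $\Re\sigma(\ii k)\le-bk^4/2$ for $|k|>k_1$, and $\beta$ with $|\sigma(\ii k)|\le\beta/2$ for all real $|k|\le k_1$. Split $G=G_{\rm l}+G_{\rm h}$ into the modes with $|k|\le k_1$ and the rest. The number $n$ of low modes satisfies $L/c\le n\le cL$. The variable $w=(\lambda-\beta)/(\lambda+\beta)$ maps $\Re\lambda\ge0$ into the closed unit disc, and $\lambda=\infty$ to $w=1$.

\emph{Low modes.} Let
\[
 \Pi=\prod_{|k|\le k_1}\frac{\lambda-\sigma_k}{\lambda+\beta}.
\]
Both $\Pi$ and $\Pi G_{\rm l}$ are polynomials in $w$ of degree at most $n$. Since $\Im\sigma_k=-2k$, the low poles are distinct, and for each of them
\begin{equation}\label{nodes}
 \prod_{k'\ne k,\ |k'|\le k_1}|\sigma_k-\sigma_{k'}|\ge(2\pi/L)^{n-1}(n-1)!\ge c^{-n}.
\end{equation}
Let $V_0$ be the polynomial in $w$, of degree less than $n$, for which $1+(1-w)^nV_0\Pi G_{\rm l}$ vanishes at the $n$ zeros of $\Pi$. At these nodes $|w|\le3$ and $|1-w|\ge1$, and $|\Pi G_{\rm l}|\ge c^{-n}$ by \eqref{nodes}. Distances between nodes in $w$ and in $\lambda$ are comparable. Lagrange's formula therefore gives $|\Pi V_0|\le c^n$ on $|w|\le1$.

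\emph{High modes.} For $|k|>k_1$, put $\chi=(\sigma_k+\beta)/(\sigma_k-\beta)$. Then $|\chi|<1$, and
\[
 \frac{(1-w)^n}{\lambda-\sigma_k}=\frac1{\beta-\sigma_k}\,\frac{(1-w)^{n+1}}{1-\chi w},\qquad
 \frac{1-|\chi|^2}{|1-\chi|}=\frac{2|\Re\sigma_k|}{|\beta-\sigma_k|}\ge\frac1c.
\]
For $j>n$, the coefficient of $w^j$ in $(1-w)^{n+1}/(1-\chi w)$ is $\chi^{j-n-1}(\chi-1)^{n+1}$. Truncating this series at degree $n+J$ leaves an error on $|w|\le1$ of at most
\[
 \frac{|\chi|^J|1-\chi|^{n+1}}{1-|\chi|}\le c^n\max_{s\ge0}s^ne^{-Js}\le(cn/J)^n.
\]
Also $L^{-1}\sum_{|k|>k_1}|1+\ii\kappa k|/|\beta-\sigma_k|\le c$. Summing over $k$ gives a polynomial $\Theta(w)$, of degree at most $n+J$, with
\[
 |\Theta-(1-w)^nG_{\rm h}|\le(cn/J)^n\qquad\text{on }|w|\le1.
\]

\emph{The controller.} Define the polynomials in $w$
\[
 \tilde V=(1-w)^nV_0,\qquad \tilde U=\frac{1+\tilde V\Pi G_{\rm l}}\Pi+V_0\Theta.
\]
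They are real, by the symmetry $k\mapsto-k$, and have degree at most $r=2n+J$. They satisfy
\[
 \Pi(\tilde U-\tilde VG)=1+\Pi V_0\big[\Theta-(1-w)^nG_{\rm h}\big].
\]
If $J$ is a sufficiently large constant multiple of $n$, the last term has modulus at most $1/2$ on $|w|\le1$. In particular $\tilde U\ne0$ at $w=1$. Thus $U=(\lambda+\beta)^r\tilde U$ and $V=(\lambda+\beta)^r\tilde V$ are polynomials in $\lambda$ with $\deg V\le\deg U=r$. The proof of Lemma \ref{lem:char} shows that $\Delta_0/\Pi$ has no zeros in $\Re\lambda\ge0$, so neither does \eqref{siso}. This gives a stabilising scheme with $r+1\le cL$.

\subsection{Necessity of a high order}

Suppose that there is a sequence of stabilising schemes with $M=P=1$ and $(r+1)/L\to0$. We pass to subsequences freely. Rescale $\Delta$ so that the largest coefficient of $U$ and $V$ has modulus one.

For a sequence $f$ of holomorphic functions on $X_0$, call the almost everywhere limit of $L^{-1}\log|f|$ its \emph{rate}. We use the following compactness theorem (Ref.~\onlinecite{Hor}, Theorem 4.1.9). A sequence of subharmonic functions on a connected open set, locally bounded above, either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. In the second case, the upper limit of their suprema on a compact set is at most the supremum of the limit.

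Together with the maximum principle, this gives an alternative. If $|f|\le e^{o(L)}$ locally uniformly, then along a subsequence either $f$ has rate $0$, or $f$ is \emph{negligible}, meaning exponentially small in $L$ on each compact set. A polynomial of degree $o(L)$ whose largest coefficient has modulus one is not negligible. Hence $U$ and $V$ have constant rates $\ell_U,\ell_V\in[-\infty,0]$, of which the larger is $0$.

The polynomial $\sigma$ has one real and two non-real critical points. Its critical values are distinct, since otherwise $\sigma-\lambda$ would be a multiple of the square of a quadratic for some $\lambda$, and such a square with no cubic term has no linear term. The monodromy group of the roots is thus transitive and generated by transpositions. It follows that every permutation of the roots is induced by an automorphism of $X$ over $\lambda$. In particular, $\tau\cdot\nu$ is constant only if all the $\tau_j$ are equal.

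With $\varphi_j=\rho_je^{\nu_jx}$, equations \eqref{G} and \eqref{siso} give
\begin{equation}\label{fS}
 \Delta=\sum_S(-1)^{|S|}e_Sf_S,\qquad
 f_S=\begin{cases}U-V\sum_{j\notin S}\varphi_j,&0\le x<L,\\[2pt] U+V\sum_{j\in S}\varphi_j,&-L<x<0.\end{cases}
\end{equation}
By periodicity we may assume that either $x/L\to\vartheta\in(0,1)$, or $x=o(L)$ with constant sign. We claim that $\Delta$ has rate
\begin{equation}\label{rate}
 \max_\tau\big(\ell_\tau+\Re\,\tau\cdot\nu\big),
\end{equation}
where $\tau$ ranges over the vertices of $[0,1]^4$ and, in the first case, also over the points with one coordinate $\vartheta$ and the others in $\{0,1\}$.

In the first case, we take $\ell_\tau=\ell_U$ at the vertices and $\ell_\tau=\ell_V$ at the other points. These give the rates of the individual terms of \eqref{fS}. The finite rates are distinct almost everywhere, except for $\tau=0$ and $\tau=(1,1,1,1)$, whose terms both equal $U$ and do not cancel. This proves \eqref{rate}.

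In the second case, we show that $f_S$ has rate $0$ when $1\le|S|\le3$. Suppose instead that it is negligible. Exchanging $i\in S$ with $j\notin S$ and subtracting shows that $V(\varphi_i-\varphi_j)$ is negligible. Consider a point of $X$ where $\nu_i=\nu_j$ is a non-real critical point of $\sigma$. There $\varphi_i/\varphi_j$ is holomorphic, with value $-1$. By the maximum principle, $|\varphi_i-\varphi_j|\ge2|\varphi_j|\ge e^{-o(L)}$ somewhere on a fixed small circle about this point, so $\varphi_i-\varphi_j$ has rate $0$. Hence $V$ is negligible, and then so is $U$, contrary to the normalisation. The two remaining terms of \eqref{fS} are at most $e^{o(L)}$, whereas $\max_j\Re\nu_j>0$ almost everywhere. This proves \eqref{rate} with every $\ell_\tau=0$.

For small $\lambda>0$, label the two real roots so that $\nu_2<\nu_1<0$, and let $X_+$ be a component of $X_0\cap\{\Re\lambda>0\}$ containing such points. By \eqref{origin}, $\Re\nu_1$ changes sign on $X_+$. So does $\Re(\nu_1-\nu_2)$, because the two roots are exchanged by a loop around the positive critical value $\max_{\nu<0}\sigma(\nu)$.

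On $X_+$ the functions $L^{-1}\log|\Delta|$ are harmonic and locally bounded above, so \eqref{rate} is harmonic by Harnack's theorem. By the maximum principle, a single $\tau$ attains the maximum throughout $X_+$. Exchanging $\tau_1$ and $\tau_2$ leaves $\ell_\tau$ unchanged, so $(\tau_1-\tau_2)\Re(\nu_1-\nu_2)\ge0$ on $X_+$. This forces $\tau_1=\tau_2$, and therefore $\tau_1\in\{0,1\}$. Replacing $\tau_1$ by $1-\tau_1$ also leaves $\ell_\tau$ unchanged, so $\Re\nu_1$ cannot change sign. This contradiction completes the proof of Theorem \ref{thm:one}. \qed

\subsection{Consequence for proportional control}

Consider an equally spaced static scheme with $M=P$ whose gain matrix has equal row sums. This includes the proportional scheme $K=-\alpha I$ of Ref.~\onlinecite{TGPP}, with any shift $\xi$. Perturbations of period $L/M$ form an invariant subspace, on which the scheme has one actuator, one observer and order zero. By Theorem \ref{thm:one}, stability in either Benney equation requires
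\[
 M\ge L/c
\]
at every $R>R_0$, however $\alpha$ and $\xi$ are chosen. In the range of Theorem \ref{thm:two}, the scheme \eqref{twoslot} replaces this whole row of actuators by two.

\section{Conclusion}
\label{sec:conc}

We have determined, up to constant factors, the order of controller needed to stabilise the linearised Benney equation on a long periodic domain with fixed numbers $M,P\ge2$ of point actuators and observers. For $R>R_0$ the least order is zero when $\Gamma<45/8$. It grows linearly with $L$ when $\Gamma>45/8$, apart from one exceptional Reynolds number. In the second regime, a static scheme needs $M+P$ to grow at least like $\log L$, and at least like a power of $L$ if it is equally spaced.

For the values $\theta=\pi/4$ and $C=0.05$ used in Ref.~\onlinecite{TGPP}, the film is unstable for $R>1.25$. The threshold is $R\approx2.41$ for the Benney equation, and the lower bound for the weighted-residual system begins at $R\approx2.90$. Proposition \ref{prop:exc} applies at $R\approx4.79$. At the value $R=5$ of that study, $a=2$ and $b=20/3$. Two static slots then suffice for the simplified Benney equation on every long domain, whereas no fixed number of slots and observers gives static stabilisation of all lengths in the full Benney equation. The cross-flow term has no effect on the growth rates of the Benney equation under distributed proportional control, yet it decides the size of a point-actuated controller.

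The constructions establish spectral stability only. We have not bounded their gains or transient amplification uniformly in $L$, and the two-slot scheme leaves waves free to grow as they travel from one end of the domain to the other. The lower bounds hold even when such costs are ignored. We do not know the least number of slots and observers for static control above the threshold, or what happens at $\Gamma=45/8$. For the weighted-residual system we have proved only the lower bound. It would be of interest to find a matching construction, and to learn whether the Navier--Stokes equations have a common zero with the same effect.

\appendix

\section{Proof of Lemma \ref{lem:key}}

Wronskians were used to count the zeros of exponential sums with nonlinear exponents by Voorhoeve and van der Poorten \cite{VP}. Estimates for ordinary exponential sums that do not depend on the coefficients go back to Tur\'an; see Nazarov \cite{Naz}. The argument below draws on both ideas. Since $N\ge2$, we absorb constants into powers of $N$. None of the constants $c$ depends on $c_0$.

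\emph{Algebraic coefficients.} We have $\nu_j'=-D_\lambda/D_\nu\in\mathcal A_2$, and differentiation maps $\mathcal A_d$ into $\mathcal A_{d+5}$. A nonzero $Q\in\mathcal A_d$ is meromorphic on $X$, with at most $cd$ poles, none of them in $X_0$. It therefore has at most $cd$ zeros. Up to a constant, $\log|Q|$ is the sum of the Green functions of $X$ centred at its zeros, minus those centred at its poles. Each Green function is smooth apart from a logarithmic singularity. Thus, on any fixed disc $|\zeta|\le\varrho_1<1$,
\begin{equation}\label{green}
 \log|Q|=\text{const}+\sum_i\log|\zeta-\zeta_i|+\mathcal E,\qquad |\mathcal E|+|\nabla\mathcal E|\le cd,
\end{equation}
where the $\zeta_i$ are the zeros in $\Omega$, with multiplicity. We take $\varrho_1=(3+\varrho)/4$.

For nonconstant $g\in\mathcal V$, apply \eqref{green} to $g'\in\mathcal A_2$ and use the equivalence of norms in finite dimensions. At points of this disc whose distance from the zeros of $g'$ is at least $\delta\in(0,1)$, we obtain
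\begin{equation}\label{glow}
 |g'|\ge(\delta/c)^c\|g\|.
\end{equation}

\emph{Choice of a circle.} From the terms $Q_je^{g_j}$ with $j\in S$, select a basis $\phi_1,\dots,\phi_m$ of their complex span. We may assume $m\ge1$. Select a basis $\psi_1,\dots,\psi_l$ from the remaining terms in the same way. Let $w_{ij}$ be the Wronskian of $\phi_1,\dots,\phi_i,\psi_1,\dots,\psi_j$, with $w_{00}=1$. It is the product of the corresponding exponentials and a function $Q_{ij}\in\mathcal A_{N(d+5N)}$.

Those $Q_{ij}$ that do not vanish identically have at most $n=cN^4d$ zeros $\zeta_h$ in total. Averaging over $\varrho'\in(\varrho,(1+\varrho)/2)$ gives a radius for which the distances $\delta_h=\big||\zeta_h|-\varrho'\big|$ satisfy
\[
 \min_h\delta_h\ge\frac1{cn},\qquad \sum_h\log\frac2{\delta_h}\le cn.
\]
Let $\Sigma$ be the circle $|\zeta|=\varrho'$. By \eqref{green}, these $Q_{ij}$ satisfy
\begin{equation}\label{circle}
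 \max_\Sigma\log|Q_{ij}|-\min_\Sigma\log|Q_{ij}|\le cn,\qquad
 \int_\Sigma\sum_{i,j}\Big|\frac{Q_{ij}'}{Q_{ij}}\Big|\,|d\lambda|\le cn,
\end{equation}
and $|Q_{ij}'/Q_{ij}|\le cn^2$ within distance $1/(cn)$ of $\Sigma$.

\emph{A lower bound for the joint Wronskian.} The integrand in \eqref{circle} is at most $cn$ on two thirds of $\Sigma$. The functions $(g_j-g_k)'$, with $j\in S$ and $k\notin S$, have at most $cN^2$ zeros, and discs of radius $1/(cN^2)$ about these cover at most one third of $\Sigma$. By \eqref{glow}, there is a point $\omega_1\in\Sigma$ at which the integrand is at most $cn$ and all these functions have modulus at least $N^{c_0-c}d$.

Jacobi's identity for Wronskians reads
\begin{equation}\label{jacobi}
 \frac{w_{ij}\,w_{i+1,j+1}}{w_{i+1,j}\,w_{i,j+1}}=\pm\Big(\log\frac{w_{i,j+1}}{w_{i+1,j}}\Big)'.
\end{equation}
Up to sign, the right side is one of the functions just considered, plus the difference of the logarithmic derivatives of $Q_{i,j+1}$ and $Q_{i+1,j}$. If $c_0$ is large enough, its modulus at $\omega_1$ is at least $1$. The functions $w_{i0}$ and $w_{0j}$ are not identically zero, being Wronskians of linearly independent holomorphic functions. Induction on $i+j$ now shows that no $w_{ij}$ vanishes identically.

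The product of \eqref{jacobi} over $0\le i<m$ and $0\le j<l$ telescopes to $w_{ml}/(w_{m0}w_{0l})$, which thus has modulus at least $1$ at $\omega_1$. The exponentials cancel in this quotient, so \eqref{circle} gives
\begin{equation}\label{res}
 \Big|\frac{w_{ml}}{w_{m0}w_{0l}}\Big|\ge e^{-cn}\qquad\text{on }\Sigma.
\end{equation}

\emph{Recovering the partial sum.} For $f$ in the span of the $\phi_i$, define
\[
 v_1=f,\qquad v_{i+1}=v_i'-\alpha_iv_i,\qquad \alpha_i=\Big(\log\frac{w_{i0}}{w_{i-1,0}}\Big)'.
\]
By Jacobi's identity, $w_{i0}v_{i+1}$ is the Wronskian of $\phi_1,\dots,\phi_i,f$, so $v_{m+1}=0$. The vector $v=(v_1,\dots,v_m)$ therefore satisfies
\begin{equation}\label{ode}
 |v'|\le\big(1+\max_i|\alpha_i|\big)|v|.
\end{equation}
Near $\Sigma$ we have $|\alpha_i|\le Y+cn^2$. Fix $\omega\in\Sigma$, and put $s=1/(c(Y+n^2))$. By \eqref{ode}, $|f|\le3|v(\omega)|$ on the disc about $\omega$ of radius $2s$ in the coordinate $\lambda$. The same construction assigns a vector $\tilde v$, with the same property, to each function in the span of the $\psi_j$.

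Choose new bases of the two spans for which $v(\omega)$ and $\tilde v(\omega)$ are the standard unit vectors. The map from $(f,f',\dots,f^{(m-1)})$ to $v$ is unitriangular, and likewise for $\tilde v$, so each new basis has Wronskian $1$ at $\omega$. Their joint Wronskian at $\omega$ is therefore the quotient in \eqref{res}. By Cauchy's estimates, the entries of the joint Wronskian matrix are at most $3N!\,s^{-N}$.

Now let $v$ and $\tilde v$ belong to $E_S$ and $E-E_S$. Their values at $\omega$ are the coordinates of $E$ in the joint basis. Let $\mathcal M(s)$ be the maximum of $|E|$ on the disc of radius $s$ about $\omega$. Cramer's rule, \eqref{res} and Cauchy's estimates for $E$ give
\[
 |v(\omega)|+|\tilde v(\omega)|\le e^{\Lambda}\mathcal M(s),\qquad
 \Lambda=cn+cN^2\log(N/s)\le N^c(d+\log Y).
\]
In particular, $\mathcal M(2s)\le3e^\Lambda\mathcal M(s)$. Because $E$ has no zeros, $\log(\mathcal M(2s)/|E|)$ is a nonnegative harmonic function on the larger disc. It is at most $\Lambda+\log3$ at some point of the smaller disc, so by Harnack's inequality it is at most $3(\Lambda+\log3)$ at $\omega$. Consequently
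\begin{equation}\label{local}
 |v(\omega)|\le27e^{4\Lambda}|E(\omega)|\qquad\text{for every }\omega\in\Sigma.
\end{equation}

\emph{Transport around the circle.} The exponents of the $\phi_i$ have seminorm at most $W$. By \eqref{circle}, the integral of $\max_i|\alpha_i|$ around $\Sigma$ is therefore at most $cW+cn$. Gronwall's inequality applied to \eqref{ode}, followed by \eqref{local}, gives
\[
 \max_\Sigma|E_S|\le\max_\Sigma|v|\le e^{cW+cn}\min_\Sigma|v|\le27\,e^{cW+cn+4\Lambda}\min_\Sigma|E|.
\]
The maximum principle, applied to $E_S$ and to $1/E$, yields \eqref{key}. \qed

\begin{thebibliography}{99}

\bibitem{TTP} A.~B. Thompson, D.~Tseluiko, and D.~T. Papageorgiou, ``Falling liquid films with blowing and suction,'' J. Fluid Mech. \textbf{787}, 292 (2016).

\bibitem{Benney} D.~J. Benney, ``Long waves on liquid films,'' J. Math. and Phys. \textbf{45}, 150 (1966).

\bibitem{RQM} C.~Ruyer-Quil and P.~Manneville, ``Improved modeling of flows down inclined planes,'' Eur. Phys. J. B \textbf{15}, 357 (2000).

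\bibitem{TGPP} A.~B. Thompson, S.~N. Gomes, G.~A. Pavliotis, and D.~T. Papageorgiou, ``Stabilising falling liquid film flows using feedback control,'' Phys. Fluids \textbf{28}, 012107 (2016); arXiv:1506.01593.

\bibitem{CGP} R.~Cimpeanu, S.~N. Gomes, and D.~T. Papageorgiou, ``Active control of liquid film flows: beyond reduced-order models,'' Nonlinear Dyn. \textbf{104}, 267 (2021).

\bibitem{HCG1} O.~A. Holroyd, R.~Cimpeanu, and S.~N. Gomes, ``Linear quadratic regulation control for falling liquid films,'' arXiv:2301.11379.

\bibitem{HGC} O.~A. Holroyd, S.~N. Gomes, and R.~Cimpeanu, ``Controlling three-dimensional falling liquid films: from weighted-residual models to direct numerical simulation,'' arXiv:2609.31377.

\bibitem{HCG2} O.~A. Holroyd, R.~Cimpeanu, and S.~N. Gomes, ``Stabilisation of falling liquid films with restricted observations,'' arXiv:2407.06906.

\bibitem{CA} P.~D. Christofides and A.~Armaou, ``Global stabilization of the Kuramoto--Sivashinsky equation via distributed output feedback control,'' Syst. Control Lett. \textbf{39}, 283 (2000).

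\bibitem{LT} E.~Lunasin and E.~S. Titi, ``Finite determining parameters feedback control for distributed nonlinear dissipative systems -- a computational study,'' arXiv:1506.03709.

\bibitem{KF} R.~Katz and E.~Fridman, ``Finite-dimensional boundary control of the linear Kuramoto--Sivashinsky equation under point measurement with guaranteed $L^2$-gain,'' arXiv:2106.14401.

\bibitem{RW} J.~Rosenthal and X.~A. Wang, ``Output feedback pole placement with dynamic compensators,'' IEEE Trans. Automat. Control \textbf{41}, 830 (1996).

\bibitem{FL} J.~S. Freudenberg and D.~P. Looze, ``Right half plane poles and zeros and design tradeoffs in feedback systems,'' IEEE Trans. Automat. Control \textbf{30}, 555 (1985).

\bibitem{SS} M.~C. Smith and K.~P. Sondergeld, ``On the order of stable compensators,'' Automatica \textbf{22}, 127 (1986).

\bibitem{SanS} B.~Sandstede and A.~Scheel, ``Absolute and convective instabilities of waves on unbounded and large bounded domains,'' Physica D \textbf{145}, 233 (2000).

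\bibitem{CG} R.~F. Curtain and K.~Glover, ``Robust stabilization of infinite dimensional systems by finite dimensional controllers,'' Syst. Control Lett. \textbf{7}, 41 (1986).

\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I} (Springer, 1983).

\bibitem{VP} M.~Voorhoeve and A.~J. van der Poorten, ``Wronskian determinants and the zeros of certain functions,'' Indag. Math. \textbf{37}, 417 (1975).

\bibitem{Naz} F.~L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' St. Petersburg Math. J. \textbf{5}, 663 (1994).

\end{thebibliography}

\end{document}
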